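# Generic divergence and universal trajectories of the probability flow ODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact probability flow ODE that carries the standard normal distribution to a target on a closed ball of $\mathbb R^d$, $d\ge2$. Almost every trajectory is known to converge at the terminal time. We show that the topological picture is the opposite for a Baire-generic target, both among all probability measures on the ball and among densities with a given upper bound. First, every nondegenerate continuum of initial points contains one whose trajectory accumulates at *every* point of the ball. The initial points of convergent trajectories therefore form a set of topological dimension zero. Second, every continuous path in the ball is followed asymptotically, up to a time change, from a dense set of initial points. Hence the limit sets are exactly the continua in the ball, and every fibre of the terminal map is dense. The target can be the uniform distribution on a Borel set of nearly full volume. Both results fail in dimension one and for continuous densities.

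*Keywords:* probability flow ODE, sampling, limit set, Baire category, distance function.

## 1. Introduction

### 1.1. Background

A deterministic diffusion sampler draws a Gaussian vector, called the *seed*, and moves it along an ordinary differential equation [11]. The sample is the limit of the trajectory at the terminal time. The equation can be singular at that time, so it is not clear which seeds produce a sample.

Fix $K>0$ and let $B=\{x\in\mathbb R^d:|x|\le K\}$, with interior $B^\circ$ and volume $|B|$. For $\mu\in\mathcal P(B)$ and $\eta\sim\mu$, Zhang [14] considers the probability flow ODE

$$
\dot Y_t=\frac{\mathbb E\big[(\eta-Y_t)\,e^{-|Y_t-t\eta|^2/(2(1-t)^2)}\big]}{(1-t)\,\mathbb E\big[e^{-|Y_t-t\eta|^2/(2(1-t)^2)}\big]},\qquad Y_0=y,\quad t\in[0,1),\tag{1.1}
$$

where $\mathbb E$ acts on $\eta$ alone. If the seed has the standard normal law $\gamma$, the law of $Y_t$ is within $(K+\sqrt d)(1-t)$ of $\mu$ in the quadratic Wasserstein metric. No regularity of $\mu$ is needed, and [14] applies the flow to arbitrary bounded densities on $B$.

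Remark 1.2 of [14] asks whether the trajectories themselves converge almost surely. It also reports that, for discrete targets, they converged for all seeds in the experiments. Almost sure convergence is now known; see Section 1.3. We ask how far it can be improved at this level of generality. Must the convergent seeds contain an open set, a residual set, or at least an arc? What restrictions do the remaining trajectories obey?

### 1.2. Main results

A *continuum* is a nonempty compact connected set. It is *nondegenerate* if it has more than one point. Let $\omega(y)$ be the set of accumulation points of $Y_t(y)$ as $t\uparrow1$. By (2.2) below, it is always a continuum in $B$. Put

$$
\mathcal C_\mu:=\{y:\omega(y)\text{ is a single point}\},\qquad \mathcal T_\mu:=\{y:\omega(y)=B\}.
$$

We call these the *convergent* and the *transitive* seeds. The terminal map $T(y):=\lim_{t\uparrow1}Y_t(y)$ is defined on $\mathcal C_\mu$, and $\gamma(\mathcal C_\mu)=1$.

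For $1/|B|<\Lambda<\infty$, let $\mathcal F_\Lambda$ be the set of probability densities $f$ with $0\le f\le\Lambda\mathbf 1_B$. We identify a density with its measure. Throughout, $\mathscr X$ is any one of the following completely metrizable spaces:

- **(a)** $\mathcal F_\Lambda$ with the $L^1$ topology;
- **(b)** $\mathcal F_\Lambda$ with the topology of weak convergence of measures;
- **(c)** $\mathcal P(B)$ with the topology of weak convergence. In this case we set $\Lambda=\infty$.

A property holds for *generic* $\mu\in\mathscr X$ if it holds on a dense $G_\delta$ subset of $\mathscr X$.

**Theorem 1.1.** *Let $d\ge2$. For generic $\mu\in\mathscr X$ the following holds: for every nondegenerate continuum $\Gamma\subset\mathbb R^d$, the set $\mathcal T_\mu\cap\Gamma$ is a dense $G_\delta$ subset of $\Gamma$.*

Thus every continuous interpolation between two different seeds passes through a transitive seed.

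**Corollary 1.2.** *Let $d\ge2$ and let $\mu$ have the property in Theorem 1.1.*

1. *The set $\mathcal C_\mu$ has full Lebesgue measure, but it is meagre and has topological dimension zero. In particular it is totally disconnected.*
2. *Any two transitive seeds lie in a continuum consisting of transitive seeds.*
3. *In no open ball does $\mathcal T_\mu$ have $\sigma$-finite $(d-1)$-dimensional Hausdorff measure.*

Our second theorem determines all the asymptotic shapes that trajectories can have.

**Theorem 1.3.** *Let $d\ge2$. For generic $\mu\in\mathscr X$ the following holds. For every continuous path $\phi:[0,\infty)\to B$ and every nonempty open set $U\subset\mathbb R^d$, there are a seed $y\in U$ and an increasing homeomorphism $\tau:[0,1)\to[0,\infty)$ such that*

$$
\lim_{t\uparrow1}|Y_t(y)-\phi(\tau(t))|=0 .
$$

*Consequently, for every nonempty open $U$,*

$$
\{\omega(y):y\in U\}=\{\text{all continua in }B\},\qquad T(U\cap\mathcal C_\mu)=B. \tag{1.2}
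$$

**Remark 1.4.** One target serves for all $\Gamma$, $\phi$ and $U$ simultaneously. The family of limit sets in (1.2) is the largest possible. By Corollary 1.2(2), the open sets in Theorem 1.3 cannot be replaced by arbitrary nondegenerate continua. By Proposition 4.2, the conclusions of both theorems fail if $d=1$ or if $\mu$ has a density that is continuous on $B$.

**Remark 1.5.** The divergent seeds have probability zero, so they do not change the law of a sample drawn with an exactly Gaussian seed. Our results concern the exact flow, and they give no estimate of the times at which the excursions occur.

The construction removes from a regular target a thin shell around a hypersurface. Most trajectories stay on one side of the shell and are hardly affected. On every continuum joining the two sides, however, some trajectory is caught in the gap. It must then approach a place where the width of the gap is stationary. We choose the width so that all such places lie in a prescribed open set. For Theorem 1.3 we also put a very small mass back into the gap, which stops the trajectory after it arrives.

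### 1.3. Related works

After a change of variables, (1.1) is the reverse heat flow of Kim and Milman [7]. Wan, Wang, Mishne and Wang [12] proved terminal convergence under assumptions on the target that allow submanifolds. They point to winding trajectories as the behaviour that must be excluded. Zhang [15, Theorem 1.1] constructed the terminal map, with $L^p$ convergence, under a moment assumption on the target. Almost sure convergence follows because the expected length of a trajectory is finite; see for instance [5, Appendix C.3.2]. We recall this known estimate in (2.3).

For empirical measures, the dynamics were analysed through Voronoi cells in [1, 12]. The closest work to ours is that of Biccari, Huang, Liu and Zuazua [2]. Building on work of Liu and Zuazua, they show that for an empirical measure *every* trajectory converges to a critical point of the squared distance to the data. Critical points of the distance function, in the sense of Grove and Shiohama [4], also drive our construction. Our theorems show that convergence of all trajectories does not survive the passage from finite data sets to general bounded densities.

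Smooth gradient flows with nonconvergent orbits are classical [10]. In those examples the potential can be chosen freely, whereas here one positive measure determines the vector field at all times. Our connectedness argument is in the spirit of Ważewski's principle [13]. The contrast between almost everywhere convergence and generic divergence is familiar from Fourier series [6]. We know of no earlier result on generic transitivity or universality for (1.1).

### 1.4. Organization

Section 2 proves the main results. Section 3 treats prescribed seeds and the particle flow of [14]. Section 4 shows that the target can be a uniform distribution, and that the restrictions on dimension and regularity are necessary.

## 2. Proofs of main results

We write $B(x,r)$ for an open ball. A ball is *rational* if its centre and its positive radius are rational. Section 2.1 holds for all $d\ge1$. In Sections 2.2–2.5 we assume $d\ge2$.

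### 2.1. The rescaled flow

For $s>0$ and $x\in\mathbb R^d$ define

$$
G_s(x):=\int e^{-s^2|x-a|^2/2}\mu(da),\qquad \mu_{s,x}(da):=\frac{e^{-s^2|x-a|^2/2}}{G_s(x)}\,\mu(da),
$$

$$
m_s(x):=\int a\,\mu_{s,x}(da),\qquad V_s(x):=\int|x-a|^2\mu_{s,x}(da),\qquad F_s(x):=-\frac{\log G_s(x)}{s^2}.
$$

Differentiation gives $\nabla F_s(x)=x-m_s(x)$ and $\nabla m_s(x)=s^2\operatorname{Cov}(\mu_{s,x})$. Set $s=t/(1-t)$ and $X_s:=Y_t/t$. Then (1.1) becomes

$$
s\,\partial_sX_s=m_s(X_s)-X_s=-\nabla F_s(X_s).\tag{2.1}
$$

Equivalently, $sX_s(y)=y+\int_0^s m_r(X_r(y))\,dr$. Since $m_r$ takes values in $B$,

$$
X_s(y)\in B_s(y):=\{x:|x|\le K+|y|/s\}.\tag{2.2}
$$

In particular $|X_s-Y_t|\to0$ as $t\uparrow 1$, so we may work with $X_s$.

The vector field for $z=sX_s$ is

$$
m_s(z/s)=\frac{\int a\,e^{s\langle z,a\rangle-s^2|a|^2/2}\mu(da)}{\int e^{s\langle z,a\rangle-s^2|a|^2/2}\mu(da)} .
$$

It is jointly continuous in $(\mu,s,z)$ up to $s=0$, smooth in $z$, and $sK^2$-Lipschitz in $z$. Hence each $X_s$ is a smooth diffeomorphism of $\mathbb R^d$. Moreover $X_s(y)$ is jointly continuous in $(\mu,s,y)\in\mathcal P(B)\times(0,\infty)\times\mathbb R^d$. We refer to this as *continuity of the flow*.

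If $y\sim\gamma$, then $X_s(y)$ has the law of $\eta+\xi/s$, where $\xi\sim\gamma$ is independent of $\eta$ [14, Theorem 2.8]. Since $x-m_s(x)=s^{-1}\mathbb E[\xi\mid\eta+\xi/s=x]$, we obtain for every $\mu\in\mathcal P(B)$

$$
\int_{\mathbb R^d}\int_s^\infty|\partial_rX_r(y)|\,dr\,\gamma(dy)\le\int_s^\infty\frac{\sqrt d}{r^2}\,dr=\frac{\sqrt d}{s}.\tag{2.3}
$$

Thus $\gamma(\mathcal C_\mu)=1$ and $T_\#\gamma=\mu$.

The quantity $G_s(X_s)$ is the function $g_t$ of [14, Theorem 2.11]. We need the following standard consequences of Jensen's inequality.

**Lemma 2.1.** *For all $s>0$ and $x\in\mathbb R^d$,*

$$
\max\big\{\operatorname{dist}(x,\operatorname{supp}\mu)^2,\ |m_s(x)-x|^2,\ s^{-2}\|\nabla m_s(x)\|_{\rm op}\big\}\le V_s(x)\le2F_s(x).\tag{2.4}
$$

*Along every trajectory,*

$$
s\frac{d}{ds}F_s(X_s)\le-|m_s(X_s)-X_s|^2.\tag{2.5}
$$

*Proof.* The first inequality follows from the definitions and $\operatorname{tr}\operatorname{Cov}(\mu_{s,x})\le V_s(x)$. The relative entropy of $\mu_{s,x}$ with respect to $\mu$ equals $s^2(F_s(x)-V_s(x)/2)$ and is nonnegative. This gives the second inequality. Finally, $s\,\partial_sF_s=V_s-2F_s\le0$ at fixed $x$, so (2.5) follows from (2.1). ∎

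Say that $\mu$ is *thick* on a nonempty compact set $A$, with constant $c>0$, if $\mu(B(a,r))\ge cr^d$ for all $a\in A$ and $0<r\le1$. Integrating over $B(a,1/s)$ then gives $G_s(x)\ge cs^{-d}e^{-(s|x-a|+1)^2/2}$ for $s\ge1$. Therefore

$$
\sqrt{2F_s(x)}\le\operatorname{dist}(x,A)+C(c,d)\,s^{-1/2},\qquad s\ge1.\tag{2.6}
$$

By (2.1) and (2.4), it follows that

$$
|\partial_sX_s|\le s^{-1}\operatorname{dist}(X_s,A)+C(c,d)\,s^{-3/2},\qquad s\ge1.\tag{2.7}
$$

Call $\mu\in\mathcal P(B)$ *regular* if it has a density $f$ that is Lipschitz on $B$ and satisfies $0<f<\Lambda$ there. Regular targets are dense in $\mathscr X$. In cases (a) and (b), first mix $f$ with a small amount of the uniform density. Then extend it by $1/|B|$ outside $B$, mollify, restrict to $B$ and normalize. In case (c), contract the measure slightly, mollify it, and mix it with a small amount of the uniform density.

**Lemma 2.2.** *If $\mu$ has a density bounded below by a positive constant on $B$, then $X_s\to T$ locally uniformly on $\mathbb R^d$. If $\mu$ is regular, then $T$ is a continuous, injective and open map from $\mathbb R^d$ into $B^\circ$.*

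*Proof.* The measure is thick on $B$, so (2.2) and (2.7) give $|\partial_sX_s(y)|\le(C+|y|)s^{-3/2}$ for $s\ge1$. This proves the first assertion. Now let $\mu$ be regular.

*(Step 1).* Fix $y$, and let $s\ge1$ and $x\in B_s(y)$. Under $\mu_{s,x}$, the variable $v=s(a-x)$ has density proportional to

$$
f(x+v/s)\,e^{-|v|^2/2}.\tag{2.8}
$$

By thickness, the integral of (2.8) is at least $ce^{-(|y|+1)^2/2}$. Hence the law of $v$ is at most $C\gamma$, with $C$ independent of $s$ and $x$. It follows that $|m_s(x)-x|\le C_1/s$, and so $|T(y)-X_s(y)|\le C_1/s$.

Every spherical shell of width $\theta$ has Gaussian measure at most $C_d\theta$. Indeed, the divergence theorem on the exterior of a sphere bounds its Gaussian surface area by $\int|v|\,\gamma(dv)$. So for some $\theta>0$ independent of $s$ and $x$,

$$
\mu_{s,x}\{a:|a|>K-\theta/s\}\le\tfrac12,\qquad\text{and hence}\qquad |m_s(x)|\le K-\frac{\theta}{2s}.
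$$

Integration gives $s|X_s(y)|\le|y|+Ks-\frac\theta2\log s$. For large $s$ we conclude that

$$
|T(y)|\le K+s^{-1}\big(|y|+C_1-\tfrac\theta2\log s\big)<K.
$$

*(Step 2).* Suppose $T(y)=T(y')=p$. For $x$ in a small closed ball around $p$ inside $B^\circ$, we have $|f(x+v/s)-f(x)|\le C|v|/s$ for all $v\in\mathbb R^d$. By (2.8),

$$
\nabla m_s(x)=\operatorname{Cov}(v)=I_d+O(1/s)
$$

uniformly on that ball. For large $s$, the difference $\Delta_s=X_s(y)-X_s(y')$ therefore satisfies $|\partial_s\Delta_s|\le Cs^{-2}|\Delta_s|$. By Gronwall's inequality it can tend to zero only if it vanishes. Thus $y=y'$. Finally, a continuous injection of $\mathbb R^d$ into itself is open, by invariance of domain. ∎

### 2.2. Removing a thin shell

By a *smooth sphere* we mean the image of a round sphere under a smooth diffeomorphism of $\mathbb R^d$. Its complement has two components, which we call its sides. In this subsection we fix a regular target $\mu$ with density $f$, a smooth sphere $\Sigma\subset B^\circ$, and an open set $O$ that meets $\Sigma$.

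There is a smooth function $h:\Sigma\to(0,\infty)$ whose critical points all lie in $O$. To see this, identify $\Sigma$ with the unit sphere and choose two different points of $O\cap\Sigma$, which is possible since $d\ge2$. Send them to the poles by a Möbius transformation of the sphere, and take the height function plus $2$.

Choose $\psi\in C^\infty(\mathbb R^d)$ that is negative inside $\Sigma$, positive outside, and satisfies $|\nabla\psi|=h$ on $\Sigma$. It suffices to multiply a defining function of $\Sigma$ by a suitable positive smooth function. For small $\varepsilon>0$ put

$$
A_\varepsilon:=\{a\in B:|\psi(a)|\ge\varepsilon\},\qquad f_\varepsilon:=\frac{f\mathbf 1_{A_\varepsilon}}{\mu(A_\varepsilon)},\qquad\mu^\varepsilon:=f_\varepsilon\,dx .
$$

Objects associated with $\mu^\varepsilon$ carry a superscript $\varepsilon$. As $\varepsilon\to0$, the shell $B\setminus A_\varepsilon$ shrinks to $\Sigma$. Hence $f_\varepsilon\to f$ in $L^1$ and $\max_{x\in B}\operatorname{dist}(x,A_\varepsilon)\to0$. For small $\varepsilon$ we have $f_\varepsilon\le\Lambda$, so $\mu^\varepsilon\to\mu$ in $\mathscr X$. Also, $A_\varepsilon$ is then the closure of an open set with smooth boundary. So $\mu^\varepsilon$ is thick on its support $A_\varepsilon$, with a constant that may depend on $\varepsilon$.

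A point $x\notin A_\varepsilon$ is *critical for* $A_\varepsilon$ if it lies in the convex hull of its nearest points in $A_\varepsilon$.

**Lemma 2.3.** *For all small $\varepsilon$, every critical point for $A_\varepsilon$ lies in $O$.*

*Proof.* Otherwise there are critical points $x_\varepsilon\notin O$ along a sequence $\varepsilon\to0$. By convexity of $B$ they lie in $B\setminus A_\varepsilon$. We may therefore assume that $x_\varepsilon\to x_0\in\Sigma\setminus O$. The distances $r_\varepsilon:=\operatorname{dist}(x_\varepsilon,A_\varepsilon)$ are positive and tend to zero.

Write $\mathbf n=\nabla\psi/|\nabla\psi|$ near $\Sigma$. For small $\varepsilon$, each nearest point $a$ lies in $B^\circ$. The first-order condition for a minimum gives, with the same sign in both equations,

$$
\psi(a)=\pm\varepsilon,\qquad a-x_\varepsilon=\pm r_\varepsilon\,\mathbf n(a).
$$

Two nearest points $a,a'$ with the same sign satisfy

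$$
|a-a'|=r_\varepsilon|\mathbf n(a)-\mathbf n(a')|\le Cr_\varepsilon|a-a'|,
$$

so they coincide. Since $x_\varepsilon$ is critical, there are exactly two nearest points $a_+$ and $a_-$, and $x_\varepsilon$ is their midpoint. Thus

$$
\mathbf n(a_+)=\mathbf n(a_-),\qquad a_+-a_-=2r_\varepsilon\,\mathbf n(a_+).
$$

Divide $\mathbf n(a_+)-\mathbf n(a_-)=0$ by $2r_\varepsilon$ and let $\varepsilon\to0$. With $\Pi=I_d-\mathbf n\otimes\mathbf n$, we get at $x_0$

$$
0=(\mathbf n\cdot\nabla)\mathbf n=\frac{\Pi\,\nabla^2\psi\,\mathbf n}{|\nabla\psi|}=\frac{\Pi\,\nabla|\nabla\psi|}{|\nabla\psi|}.
$$

So $x_0$ is a critical point of $h$ on $\Sigma$. This contradicts $x_0\notin O$. ∎

The shell may move trajectories far along $\Sigma$. The next lemma shows that it hardly changes their signed distance to $\Sigma$, even over infinite time.

**Lemma 2.4.** *Let $\chi$ be the signed distance to $\Sigma$. For every $R>0$,*

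$$
\lim_{\varepsilon\to0}\ \sup_{s\ge1,\ |y|\le R}\big|\chi(X^\varepsilon_s(y))-\chi(X_s(y))\big|=0.
$$

*Proof.* Fix $0<\delta<\operatorname{dist}(\Sigma,\partial B)$ and let $A=B\cap\{|\chi|\ge\delta\}$. For small $\varepsilon$ we have $f_\varepsilon\ge f$ on $\{|\chi|\ge\delta/2\}$. Hence $\mu$ and all these $\mu^\varepsilon$ are thick on $A$ with a common constant.

If $|\chi(x)|\ge\delta$, then $\operatorname{dist}(x,A)=\operatorname{dist}(x,B)$. By (2.2) and (2.7), both trajectories have speed at most $Cs^{-3/2}$ while they are in $\{|\chi|\ge\delta\}$. Here $C$ does not depend on $\varepsilon$ or on $|y|\le R$.

The function $\chi_\delta:=\operatorname{sgn}(\chi)(|\chi|-\delta)_+$ is $1$-Lipschitz and vanishes on $\{|\chi|<\delta\}$. Its variation along either trajectory during $[S,\infty)$ is therefore at most $2CS^{-1/2}$. Choose $S\ge1$ so that this is at most $\delta$. Since $|\chi-\chi_\delta|\le\delta$, the supremum in the lemma is at most

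$$
4\delta+\sup_{1\le s\le S,\ |y|\le R}|X_s^\varepsilon(y)-X_s(y)|.
$$

The last term tends to zero by continuity of the flow, and $\delta$ is arbitrary. ∎

**Proposition 2.5.** *Let $P_-,P_+$ be compact sets of seeds such that $T(P_-)$ and $T(P_+)$ lie on opposite sides of $\Sigma$. Then the following holds for all small $\varepsilon$. Every continuum $\Gamma$ that meets both $P_-$ and $P_+$ contains a seed $y$ such that $X_s^\varepsilon(y)\in O$ for arbitrarily large $s$.*

*Proof.* By Lemmas 2.2 and 2.4, for all small $\varepsilon$ the sets $X_s^\varepsilon(P_\pm)$ lie on opposite sides of $\Sigma$ for all large $s$. Fix such an $\varepsilon$ for which Lemma 2.3 also applies. Put $\alpha:=\operatorname{dist}(\Sigma,A_\varepsilon)>0$.

*(Step 1).* Since $\Gamma$ is connected, for each large integer $k$ there is $y_k\in\Gamma$ with $X^\varepsilon_k(y_k)\in\Sigma$. By (2.4) and the monotonicity (2.5),

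$$
2F^\varepsilon_s(X^\varepsilon_s(y_k))\ge2F^\varepsilon_k(X^\varepsilon_k(y_k))\ge\alpha^2,\qquad 1\le s\le k.
$$

A limit point $y\in\Gamma$ of $(y_k)$ therefore satisfies

$$
2F^\varepsilon_s(X^\varepsilon_s(y))\ge\alpha^2\qquad\text{for all }s\ge1.\tag{2.9}
$$

*(Step 2).* Along the trajectory of $y$, (2.5) and $F^\varepsilon_s\ge0$ give

$$
\int_1^\infty|m^\varepsilon_s(X^\varepsilon_s)-X^\varepsilon_s|^2\,\frac{ds}s<\infty.
$$

So there are $s_j\to\infty$ such that the points $x_j:=X^\varepsilon_{s_j}(y)$ satisfy $m^\varepsilon_{s_j}(x_j)-x_j\to0$. Passing to a subsequence, we may assume that $x_j\to x$ and that $\mu^\varepsilon_{s_j,x_j}$ converges weakly to some $\nu\in\mathcal P(A_\varepsilon)$. The barycentre of $\nu$ is $x$.

By (2.6) and (2.9), $\operatorname{dist}(x,A_\varepsilon)\ge\alpha$. By (2.4) and (2.6),

$$
\int|x-a|^2\nu(da)=\lim_jV^\varepsilon_{s_j}(x_j)\le\operatorname{dist}(x,A_\varepsilon)^2 .
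$$

Thus $\nu$ is concentrated on the nearest points to $x$, and $x$ is critical for $A_\varepsilon$. Lemma 2.3 gives $x\in O$. Hence $x_j\in O$ for all large $j$. ∎

### 2.3. Transitive seeds on every continuum

We use two standard facts [9, Chapters IV and V]. The subcontinua of a compact metric space form a compact space in the Hausdorff metric. Also, every point of a nondegenerate continuum lies in nondegenerate subcontinua of arbitrarily small diameter.

*Proof of Theorem 1.1.* We divide the proof into three steps.

*(Step 1).* Let $O\subset B$ be a rational open ball, let $P_-,P_+$ be disjoint rational closed balls, and let $n\in\mathbb N$. The set

$$
W_\mu(O,n):=\{y:X_s(y)\in O\text{ for some }s>n\}
$$

is open. Define

$$
\mathscr V:=\{\mu\in\mathscr X:\mu(O)>\gamma(P_-\cup P_+)\}.
$$

Let $\mathscr U$ be the set of $\mu\in\mathscr X$ such that every continuum in $\overline{B(0,n)}$ meeting both $P_-$ and $P_+$ also meets $W_\mu(O,n)$.

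The set $\mathscr V$ is open because $\mu\mapsto\mu(O)$ is lower semicontinuous. To see that $\mathscr U$ is open, let $\mu_k\to\mu$ with $\mu_k\notin\mathscr U$, and choose continua $\Gamma_k$ that witness this. A subsequence converges to a continuum $\Gamma\subset\overline{B(0,n)}$ meeting both $P_\pm$. If $\Gamma$ met $W_\mu(O,n)$, continuity of the flow would force $\Gamma_k$ to meet $W_{\mu_k}(O,n)$ for some $k$. Hence $\mu\notin\mathscr U$.

*(Step 2).* We show that $\mathscr U\cap\mathscr V$ is dense in $\mathscr V$. It suffices to approximate a regular $\mu\in\mathscr V$. Since $\gamma(T^{-1}O)=\mu(O)$, the open set $T^{-1}(O)\setminus(P_-\cup P_+)$ is nonempty.

Write $P_\pm=\{q_\pm\le0\}$, where $q_\pm(y)=|y-c_\pm|^2-r_\pm^2$. Choose $y_0$ in the open set above and outside the hyperplane $\{q_+=q_-\}$. The polynomial

$$
q_+(y_0)\,q_-(y)-q_-(y_0)\,q_+(y)
$$

is negative on $P_-$, positive on $P_+$ and zero at $y_0$. Its quadratic part is a nonzero multiple of $|y|^2$. Its zero set $\Sigma_0$ is therefore a round sphere through $y_0$ that separates $P_-$ from $P_+$.

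By Lemma 2.2, the compact sets $T(\Sigma_0)$, $T(P_-)$ and $T(P_+)$ are pairwise disjoint and lie in $B^\circ$. For large $S$, the smooth sphere $\Sigma:=X_S(\Sigma_0)$ lies in $B^\circ$ and meets $O$. It separates $X_S(P_-)$ from $X_S(P_+)$. By uniform convergence, it also misses every segment $[X_S(y),T(y)]$ with $y\in P_\pm$ when $S$ is large. So it separates $T(P_-)$ from $T(P_+)$. Proposition 2.5 now gives $\mu^\varepsilon\in\mathscr U$ for all small $\varepsilon$, and $\mu^\varepsilon\to\mu$.

*(Step 3).* By Steps 1 and 2, each of the countably many sets $\mathscr V\setminus\mathscr U$ is nowhere dense. Each set $\{\mu:\mu(O)=0\}$ is closed and contains no regular target, so it is also nowhere dense. Let $\mu$ lie outside all these sets, and let $\Gamma$ be a nondegenerate continuum.

Fix $O$ and $n$, and let $\Gamma'\subset\Gamma$ be a nondegenerate subcontinuum. Choose disjoint rational closed balls $P_\pm$ meeting $\Gamma'$, so small that $\gamma(P_-\cup P_+)<\mu(O)$. Choose $n'\ge n$ with $\Gamma\subset B(0,n')$. For the data $(O,P_\pm,n')$ we have $\mu\in\mathscr V$, and hence $\mu\in\mathscr U$. So $\Gamma'$ meets $W_\mu(O,n)$.

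It follows that $W_\mu(O,n)\cap\Gamma$ is open and dense in $\Gamma$. Since

$$
\mathcal T_\mu=\bigcap_{O,n}W_\mu(O,n),\tag{2.10}
$$

Baire's theorem in the compact space $\Gamma$ completes the proof. ∎

*Proof of Corollary 1.2.* We use three results of dimension theory [3, Chapter 1].

- A compact metric space containing no nondegenerate continuum has dimension at most zero.
- A separable metric space that is a countable union of closed subsets of dimension at most zero has dimension at most zero.
- (Mazurkiewicz.) If $N\subset\mathbb R^d$ has dimension at most $d-2$, any two points outside $N$ lie in a continuum disjoint from $N$.

By Theorem 1.1 and (2.10), $\mathbb R^d\setminus\mathcal T_\mu$ is a countable union of compact sets containing no nondegenerate continuum. It is thus meagre and of dimension at most zero. It contains $\mathcal C_\mu$, which has full measure by (2.3). This proves (1), and Mazurkiewicz's theorem gives (2).

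A set of finite $\mathcal H^{d-1}$ measure meets almost every line in a given direction in finitely many points [8, Theorem 7.7]. So a set of $\sigma$-finite measure meets almost every such line in a countable set. But $\mathcal T_\mu$ meets every nondegenerate segment in a dense $G_\delta$ subset, which is uncountable. This proves (3). ∎

### 2.4. Moving a trajectory and stopping it

To follow a path, we need to control a trajectory at all late times. We say that a seed *stays in* an open set $H$ after time $s_0$ if the closure of $\{X_s(y):s\ge s_0\}$ lies in $H$.

**Proposition 2.6.** *Let $\mu$ be regular, with density $f$. Suppose that $y_0$ stays in an open ball $H$ after time $s_0\ge1$. Let $U$ be an open neighbourhood of $y_0$, and let $O\subset H\cap B^\circ$ be open and nonempty. Then there are probability densities $\tilde f\le\Lambda$ on $B$, arbitrarily close to $f$ in $L^1$ and each bounded below by a positive constant on $B$, with the following property. For the flow of $\tilde f$, some seed $y\in U$ stays in $H$ after time $s_0$ and converges to a point of $O$.*

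*Proof.* We divide the proof into three steps.

*(Step 1).* Choose $z\in O$ different from $T(y_0)$. The segment $[T(y_0),z]$ lies in the convex open set $H\cap B^\circ$. Let $\Sigma\subset H\cap B^\circ$ be the boundary of a thin ellipsoid whose long axis is this segment. Then

$$
M:=\Sigma\cup\{X_s(y_0):s\ge s_0\}
$$

is a compact subset of $H$. Fix $\delta>0$ with $\operatorname{dist}(M,H^c)>3\delta$ and $B(z,2\delta)\subset O$. Carry out the construction of Section 2.2 for $\Sigma$ and the open set $B(z,\delta)$.

By Lemma 2.2 there are a closed ball $\Gamma\subset U$ centred at $y_0$ and a time $S\ge s_0$ such that, for $y\in\Gamma$,

$$
|X_s(y)-X_s(y_0)|<\delta\quad(s_0\le s\le S),\qquad |X_s(y)-T(y_0)|<\delta\quad(s\ge S).
$$

Use continuity of the flow on $[s_0,S]$, and Lemma 2.4 on $[S,\infty)$. Since $T(y_0)\in\Sigma$, we get for small $\varepsilon$

$$
\operatorname{dist}(X^\varepsilon_s(y),M)<2\delta,\qquad y\in\Gamma,\ s\ge s_0.\tag{2.11}
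$$

As $T$ is open, $T(\Gamma)$ contains points on both sides of $\Sigma$. For small $\varepsilon$, Proposition 2.5 therefore gives a seed $y\in\Gamma$ and arbitrarily large times $u$ with

$$
|X^\varepsilon_u(y)-z|<\delta.\tag{2.12}
$$

Put $\kappa=\delta/4$. Fix such an $\varepsilon$, as small as we wish, with $\operatorname{dist}(\cdot,A_\varepsilon)\le\kappa/2$ on $B$. Fix also the corresponding seed $y$. The constants below may depend on these choices, but not on $u$.

*(Step 2).* For a large time $u\ge s_0$ satisfying (2.12), define

$$
w:=e^{-2\kappa^2u^2}\le\tfrac12,\qquad\tilde f:=(1-w)f_\varepsilon+wf.
$$

Then $wf\le\tilde f\le\Lambda$ and $\|\tilde f-f\|_1\le\|f_\varepsilon-f\|_1$. Objects associated with $\tilde f$ carry a tilde. We first show that the added mass has almost no effect before time $u$.

By (2.6), there is $s_1\ge1$ such that $2F_s^\varepsilon\le\kappa^2$ on $B_s(y)$ for $s\ge s_1$. For $s\le s_1$ we have $G^\varepsilon_s\ge e^{-(2Ks_1+|y|)^2/2}$ on $B_s(y)$ and $\|\nabla m^\varepsilon_s\|_{\rm op}\le K^2s^2$. Together with (2.4), this gives on $B_s(y)$, for all $s>0$,

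$$
1/G_s^\varepsilon\le Ce^{\kappa^2s^2/2},\qquad\|\nabla m_s^\varepsilon\|_{\rm op}\le s^2\big(\kappa^2+K^2\mathbf 1_{s\le s_1}\big).
$$

The mean $\tilde m_s$ is a convex combination of $m^\varepsilon_s$ and $m_s$. The weight of $m_s$ is $wG_s/\tilde G_s\le2w/G_s^\varepsilon$. Hence $|\tilde m_s-m_s^\varepsilon|\le Cwe^{\kappa^2s^2/2}$ on $B_s(y)$.

Both trajectories of $y$ lie in the convex set $B_s(y)$ at time $s$. Therefore $\Delta_s:=s|\tilde X_s(y)-X_s^\varepsilon(y)|$ satisfies

$$
\Delta_s\le Cws\,e^{\kappa^2s^2/2}+\int_0^s r\big(\kappa^2+K^2\mathbf 1_{r\le s_1}\big)\Delta_r\,dr .
$$

Gronwall's inequality gives $\Delta_s\le Cws\,e^{\kappa^2s^2}$. By the choice of $w$,

$$
\sup_{0<s\le u}|\tilde X_s(y)-X^\varepsilon_s(y)|\le Ce^{-\kappa^2u^2}.\tag{2.13}
$$

*(Step 3).* We now show that the added mass stops the trajectory after time $u$. We have $\tilde G_s\ge wG_s$, and $\mu$ is thick on $B$. So on $B_s(y)$, for $s\ge1$,

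$$
\sqrt{2\tilde F_s}\le\frac{\sqrt{2\log(1/w)}}{s}+\sqrt{2F_s}\le\frac{2\kappa u}{s}+Cs^{-1/2}.
$$

By (2.1) and (2.4),

$$
\int_u^\infty|\partial_s\tilde X_s(y)|\,ds\le2\kappa+2Cu^{-1/2}=\frac\delta2+2Cu^{-1/2}.\tag{2.14}
$$

Take $u$ large. By (2.13) and (2.14), $\tilde X_s(y)$ is within $\delta$ of $X^\varepsilon_s(y)$ for $s\le u$, and within $\delta$ of $X^\varepsilon_u(y)$ for $s\ge u$. By (2.11), it is within $3\delta$ of $M$ for all $s\ge s_0$, so $y$ stays in $H$. By (2.12), its limit lies in $B(z,2\delta)\subset O$. ∎

### 2.5. Following an arbitrary path

Staying in a ball forever is not an open condition on the target. We replace it by a condition at a finite time, using the estimate (2.3).

*Proof of Theorem 1.3.* We divide the proof into four steps.

*(Step 1).* Let $P$ be a rational closed ball of seeds, $H$ a rational open ball and $n\in\mathbb N$. Call $(P,H,n)$ *anchored for* $\mu$ if

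$$
\gamma(P)\cdot\operatorname{dist}(X_n(P),H^c)>\sqrt d/n .
$$

This is an open condition on $\mu$. If it holds, then by (2.3) some seed $y_0$ in the interior of $P$ satisfies

$$
\int_n^\infty|\partial_sX_s(y_0)|\,ds<\operatorname{dist}(X_n(P),H^c).
$$

This seed stays in $H$ after time $n$.

*(Step 2).* Fix $(P,H,n)$ and a rational open ball $H'$ with $H\cap H'\cap B^\circ\neq\emptyset$. Let $\mathscr V$ be the open set of targets in $\mathscr X$ for which $(P,H,n)$ is anchored. Let $\mathscr U$ be the set of targets for which there are a rational closed ball $P'\subset P$ and an integer $n'>n$ such that

$$
X_s(P')\subset H\ \text{ for }n\le s\le n',\qquad (P',H',n')\text{ is anchored}.\tag{2.15}
$$

By continuity of the flow, $\mathscr U$ is open.

Let $\mu\in\mathscr V$ be regular. Apply Proposition 2.6 to the seed from Step 1, with $s_0=n$, $U=\operatorname{int}P$ and $O=H\cap H'\cap B^\circ$. We obtain $\tilde f$ arbitrarily close to $\mu$, and a seed $y\in\operatorname{int}P$. By Lemma 2.2, $\tilde X_s\to\tilde T$ locally uniformly. Hence a sufficiently small rational closed ball $P'\subset P$ containing $y$ satisfies

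$$
\tilde X_s(P')\subset H\ \text{ for all }s\ge n,\qquad\tilde T(P')\subset H'.
$$

As $n'\to\infty$, the distance from $\tilde X_{n'}(P')$ to $(H')^c$ has a positive limit. So (2.15) holds for large $n'$, and $\tilde f\in\mathscr U$.

Thus $\mathscr V\setminus\mathscr U$ is nowhere dense. From now on let $\mu$ lie outside the countably many sets of this form.

*(Step 3).* Let $\phi$ and $U$ be given. By uniform continuity on compact intervals, there are $0=r_0<r_1<\cdots$ with $r_k\to\infty$ and $\operatorname{diam}\phi([r_k,r_{k+1}])\to0$. Choose rational open balls with

$$
H_0\supset B,\qquad H_k\supset\phi([r_k,r_{k+1}]),\qquad\operatorname{diam}H_k\to0 .
$$

The open set $H_k\cap H_{k+1}$ contains $\phi(r_{k+1})\in B$, so it meets $B^\circ$.

Choose a rational closed ball $P_0\subset U$. By (2.2), $(P_0,H_0,n_0)$ is anchored for large $n_0$. Repeated use of (2.15) gives closed balls $P_0\supset P_1\supset\cdots$ and integers $n_0<n_1<\cdots$ such that

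$$
X_s(P_{k+1})\subset H_k\qquad\text{for }n_k\le s\le n_{k+1}.
$$

Take $y\in\bigcap_kP_k$. Let $\hat\tau$ be the piecewise linear function with $\hat\tau(0)=0$ and $\hat\tau(n_k)=r_k$ for $k\ge1$. For $k\ge1$ and $s\in[n_k,n_{k+1}]$, both $X_s(y)$ and $\phi(\hat\tau(s))$ lie in $H_k$. Their distance therefore tends to zero. The first assertion follows with $\tau(t)=\hat\tau(t/(1-t))$.

*(Step 4).* Let $L\subset B$ be a continuum and fix $p\in L$. Since $L$ is compact and connected, for each $k$ there is a finite sequence in $L$ that starts and ends at $p$, has steps shorter than $1/k$, and is $1/k$-dense in $L$. Join consecutive points by segments, and traverse the resulting loop during $[k-1,k]$. This defines a continuous path in $B$ whose set of accumulation points at infinity is $L$.

By Step 3, $L=\omega(y)$ for some $y\in U$. Taking $L$ to be a single point gives $T(U\cap\mathcal C_\mu)=B$. ∎

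## 3. Application to diffusion generative models

In practice, seeds are taken from a countable set. Almost sure convergence says nothing about such a set, and generically all its nonzero elements diverge under the exact flow.

**Corollary 3.1.** *Let $d\ge2$ and let $D\subset\mathbb R^d\setminus\{0\}$ be countable. Then $D\subset\mathcal T_\mu$ for generic $\mu\in\mathscr X$. In particular, generically every nonzero seed with rational coordinates is transitive.*

*Proof.* It suffices to treat one seed $y\ne0$. By (2.10) and continuity of the flow, $\{\mu:y\in\mathcal T_\mu\}$ is a $G_\delta$ set. We show that it is dense.

Let $\mu$ have the property in Theorem 1.1. Let $Q_\theta$ be the rotation by the angle $\theta$ in a two-dimensional subspace containing $y$. For each $\theta_0>0$, the arc $\{Q_\theta^{-1}y:0\le\theta\le\theta_0\}$ meets $\mathcal T_\mu$. The flow commutes with rotating the target and the seed together. Hence $y$ is transitive for $(Q_\theta)_\#\mu$ for arbitrarily small $\theta\ge0$. These targets belong to $\mathscr X$ and tend to $\mu$ as $\theta\to0$. ∎

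The particle flow of [14] is (1.1) for the empirical measure $\mu^N$ of $N$ independent samples from $\mu$. Every fixed finite part of the behaviour in Theorem 1.1 passes to this flow.

**Corollary 3.2.** *Let $\mu$ have the property in Theorem 1.1, and let $n\in\mathbb N$. Every $\nu$ in some weak neighbourhood of $\mu$ in $\mathcal P(B)$ has the following property. Each continuum in $\overline{B(0,n)}$ of diameter at least $1/n$ contains a seed whose $\nu$-trajectory passes within $1/n$ of every point of $B$ during $t\in(1-1/n,1)$. In particular, almost surely this holds for $\nu=\mu^N$ for all large $N$.*

*Proof.* Otherwise there are $\nu_k\to\mu$ and continua $\Gamma_k$ for which the property fails. Along a subsequence, $\Gamma_k$ converges to a continuum of diameter at least $1/n$. This continuum contains a seed $y\in\mathcal T_\mu$.

Choose finitely many times $t_i\in(1-1/n,1)$ such that the balls $B(Y_{t_i}(y),1/(2n))$ cover $B$. Choose $y_k\in\Gamma_k$ with $y_k\to y$. By continuity of the flow, for large $k$ the $\nu_k$-trajectory of $y_k$ is within $1/(2n)$ of $Y_{t_i}(y)$ at each time $t_i$. This is a contradiction. The last assertion follows because $\mu^N\to\mu$ weakly almost surely. ∎

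## 4. Application to sampling from a known distribution

The densities in $\mathcal F_\Lambda$ satisfy the standing assumption of the sampling method in [14, Section 4]. Our examples can be chosen to take only two values.

**Corollary 4.1.** *Let $d\ge2$ and $0<\theta<1$. There is a Borel set $E\subset B$ with $|E|=\theta|B|$ such that the uniform distribution on $E$ has the properties in Theorems 1.1 and 1.3, and every nonzero rational seed is transitive for it.*

*Proof.* Work in space (b) with $\Lambda=1/(\theta|B|)$. The functional

$$
f\mapsto\int f^2=\sup_{g\in C(B)}\int_B(2fg-g^2)
$$

is lower semicontinuous and at most $\Lambda$. Equality holds exactly when $f=\Lambda\mathbf 1_E$ for some Borel set $E$. These densities therefore form a $G_\delta$ set.

They are also dense. Indeed, partition $B$ into sets of small diameter. On each piece, replace $f$ by $\Lambda$ times the indicator of a subset, keeping the mass of the piece unchanged. Now intersect this dense $G_\delta$ set with those from Theorems 1.1 and 1.3 and Corollary 3.1. ∎

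Finally, such examples cannot be one-dimensional or continuous.

**Proposition 4.2.** *Let $\mu\in\mathcal P(B)$.*

1. *If $d=1$, every trajectory converges.*
2. *If $\mu$ has a density bounded below by a positive constant on some open ball, then $\mathcal C_\mu$ has nonempty interior. This applies to every density that is continuous on $B$.*

*Proof.* (1) Put $p=\gamma((-\infty,y])$. Since $X_s$ is increasing, $\mathbb P(\eta+\xi/s\le X_s(y))=p$. Every $x\in\omega(y)$ therefore satisfies

$$
\mu((-\infty,x))\le p\le\mu((-\infty,x]).
$$

Such points form an interval $[a,b]$. If $a=b$ we are done. Otherwise $a,b\in\operatorname{supp}\mu$, $\mu((a,b))=0$ and $\mu((-\infty,a])=p$. Hence

$$
\mathbb P\big(\eta\le a,\ \eta+\xi/s>X_s(y)\big)=\mathbb P\big(\eta\ge b,\ \eta+\xi/s\le X_s(y)\big).
$$

Apply $-2s^{-2}\log$ to both sides along a sequence $s\to\infty$ with $X_s(y)\to x$. By the Gaussian tail asymptotics, the limits are $(x-a)^2$ and $(b-x)^2$. So $x=(a+b)/2$ is the only accumulation point.

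(2) Let $A$ be a closed ball inside the given ball. Then $\mu$ is thick on $A$. By (2.7), every trajectory has speed at most $Cs^{-3/2}$ while it is in $A$ and $s\ge1$. Since $T_\#\gamma=\mu$, some seed $y_0$ converges to an interior point $p$ of $A$.

Put $r=\operatorname{dist}(p,\partial A)/3$. Choose $S\ge1$ with $|X_S(y_0)-p|<r$ and $2CS^{-1/2}<r$. For every $y$ in the nonempty open set $X_S^{-1}(B(p,r))$, the trajectory cannot leave $A$ after time $S$. Its remaining length is therefore finite, and it converges. ∎
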